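# A Logarithmic Law for Time Flexibility in Multi-Cap Data Plans with Private Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator screens its users by offering several data caps, and it provides time flexibility by letting unused data roll over for $K$ months. We determine how far rollover can move the revenue of the optimal menu when each user privately knows his valuation, his network substitutability and his entire demand distribution. These may be arbitrarily correlated, and no single-crossing condition is imposed. We assume i.i.d. monthly demands, one rollover rule and one overage fee for all plans, and that nobody buys overage data priced above his valuation.

First, rollover multiplies or divides the optimal revenue by at most $\ln K+O(\ln\ln K)$, and both bounds are tight up to the second term. Second, a rollover window never earns more than an absolute constant times the better of any shorter window and any longer one. Third, if the only cost is a linear capacity cost of at most half of every user's willingness-to-pay, profit falls by at most a factor $O(\ln K)$. With an operational cost, however, one month of rollover can remove all profit. The main tool is a stability theorem for deterministic nonlinear pricing with arbitrary concave valuations.

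## 1 Introduction

### 1.1 Background and Motivation

A mobile network operator (MNO) typically sells a menu of plans, each with a monthly data cap and a subscription fee. Many MNOs also let unused data roll over. Wang, Gao and Huang [1] studied the two practices together. Their users differ in valuation and network substitutability but share one demand distribution. They computed the optimal menu, found numerically that rollover raises profit, and left private demand distributions as an open direction.

A common distribution hides most of the interaction between the two practices. Every cap without rollover is then equivalent, for all users at once, to a smaller cap with rollover. So rollover only relabels the caps. It saves capacity cost and leaves the optimal revenue unchanged.

No such relabeling exists when demand is private. Monthly caps sort users by their peaks, while caps with long rollover sort them by their means. Consider a user who needs 1GB every month and another who needs 10GB in one month out of ten. Monthly caps separate them, and unlimited rollover does not. Conversely, rollover separates two users who need 10GB in every active month but are active with different frequencies.

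**Question 1.** *By how much can a $K$-month rollover raise or lower the revenue of the optimal multi-cap menu?*

The MNO also chooses the length of the rollover window, and each length sorts the users differently.

**Question 2.** *Can a window be far better than both a shorter one and a longer one?*

With private demand distributions, users can no longer be ordered by willingness-to-pay, so the method of [1] does not apply. We answer both questions by comparing optimal menus without computing them.

### 1.2 Solutions and Contributions

Our results on data plans hold under the assumptions stated in the abstract and detailed in Section 3.

- *Stability of nonlinear pricing.* For arbitrary concave valuations, distorting quantities by a type-dependent factor of at most $L$ reduces the optimal revenue by at most a factor $\ln L+2\ln\ln L+O(1)$ (Theorem 1).
- *A logarithmic law.* The largest revenue gain and the largest revenue loss from a $K$-month rollover are both a factor $\ln K\pm O(\ln\ln K)$ (Theorems 2 and 3). The bounds do not depend on the number of types or on the ranges of valuations and demands.
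- *Choice of the window.* In any range of windows, the better endpoint is revenue-optimal up to an absolute, though large, constant (Theorem 4).
- *Impact of costs.* The profit loss stays logarithmic under a linear capacity cost of at most half of every user's willingness-to-pay (Theorem 5). Capacity cost can make the gain unbounded, and operational cost can make the loss total (Proposition 1).

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the stability theorem, and Section 5 applies it to rollover. Section 6 treats costs and Section 7 concludes. Most proofs are in the appendices.

## 2 Literature Review

Rollover under a single cap is analyzed in [2]. Wei et al. [3] screen users by the length of the billing period, assuming normal demands with a common mean and a common valuation. Our model is that of [1], with the changes listed in Section 3.

| Literature | Time flexibility | Several caps | Private demand information |
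|---|---|---|---|
| [1] | One-month rollover | Yes | None |
| [3] | Billing period | No | Variance |
| [4] | None | Yes | A deterministic level |
| This paper | Any rollover window | Yes | The whole distribution |

In multi-dimensional pricing, Devanur, Haghpanah and Psomas [4] solve the case of a private deterministic demand under a regularity condition. Chawla, Rezvan, Teng and Tzamos [5] allow arbitrary valuations over ordered items. They prove that optimal pricing is strongly NP-hard and give an approximation scheme. Their view of a menu as a sequence of upgrades at separated price scales is the closest precursor of our conversion. Caragiannis, Jiang and Kerentzis [6] give logarithmic bounds for linear pricing of a divisible item. These works optimize or approximate revenue for fixed valuations. We compare the optimal revenues of two ways of metering the same demand.

Our tight examples use the construction of Hart and Nisan [7], in which values are widely separated and each contributes equal revenue. Theorem 4 is in the spirit of the theorem of Babaioff, Immorlica, Lucier and Weinberg [8] that selling independent items separately or as one bundle is approximately optimal. It borrows their idea of treating large and small realizations separately. Their buyer knows his realized values, whereas ours knows only his own distribution.

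## 3 System Model

### 3.1 Data Mechanisms

A plan grants a cap $Q\ge0$ every month for a subscription fee $\Pi$. Data beyond the available allowance costs $\pi\ge 0$ per unit. Under a *rollover window* $K$, the grant of month $t$ can be used in months $t,\dots,t+K$. We write $L=K+1$.

The allowance is drawn either *newest first* or *oldest first*. For $K=1$ these are the AT&T and China Mobile mechanisms of [1]. All plans share the window, the priority and $\pi$. Unless stated otherwise, every result holds for either priority.

A user's monthly demands $d_1,d_2,\dots$ are i.i.d., with a finitely supported distribution $f$ on $[0,\infty)$ and mean $\bar d$. Let $y_K(Q)$ be the long-run expected volume per month that he draws from the allowance. Let $M_n$ be the average of $n$ demands, and define

$$\bar y_n(Q)=\mathbb E\min\{M_n,Q\},\qquad y_\infty(Q)=\min\{\bar d,Q\}.$$

Thus $y_0=\bar y_1$, and $y_\infty$ describes unlimited rollover. By Jensen's inequality, $\bar y_n$ is nondecreasing in $n$ and at most $y_\infty$. All derivatives below are right derivatives.

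**Lemma 1.** *For every finite $K$:*

1. *$y_K$ is concave and nondecreasing, and $y_K\le y_\infty$.*
2. *$y_K\ge\bar y_L$, with equality under newest first.*
3. *$y_K(Q)\le\bar y_n\big((1+K/n)Q\big)$ for every $n\ge1$.*
4. *If $K\ge1$, $a\ge0$, $h>0$ and $Y=y_0(a+h)-y_0(a)$, then*
$$y_K(\tfrac aL+h)-y_K(\tfrac aL)\ge Y,\qquad y_K(\tfrac aL+\tfrac h2)-y_K(\tfrac aL)\ge Y-\frac{Y^2}{2h}.$$

The proof is in Appendix A. Parts 2 and 3 give

$$y_0(Q)\le y_K(Q)\le y_0(LQ).\tag{1}$$

So rollover acts as an enlargement of the cap by a factor between $1$ and $L$. The factor depends on the user and on the cap.

### 3.2 User Model

A user's private type is $(\theta,\beta,f)$. Here $\theta\ge0$ is his value per unit of data, and $\beta\in[0,1]$ is the fraction of excess demand that he gives up. A *market* is any probability distribution over finitely many types.

With expected excess demand $A=\bar d-y_K(Q)$, the payoff in [1] is

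$$\theta(\bar d-\beta A)-\pi(1-\beta)A-\Pi=u_K(Q)-\Pi,$$

where

$$u_K(Q)=\xi+w\,y_K(Q),\qquad w=\theta\beta+\pi(1-\beta),\qquad \xi=(\theta-\pi)(1-\beta)\bar d .$$

We call $w$ the user's willingness-to-pay. We assume that a user with $\theta<\pi$ buys no overage data, that is, he has $\beta=1$. Hence $\xi\ge0$. This restriction is not made in [1].

### 3.3 MNO's Contract Formulation

A *feasible contract* consists of a finite menu of plans and an assignment of each type to one of his best options. The options are the plans and not subscribing, which has payoff zero. Unlike [1], we let the MNO leave some types unserved.

Let $R_K$ be the supremum of expected revenue, from subscription and overage fees, over feasible contracts. Costs are introduced in Section 6.

A *valuation* is a continuous nondecreasing function $u:[0,\infty)\to[0,\infty)$ that depends on the type. Let $\mathrm{Rev}(u)$ be the supremum of the expected subscription fee when a plan $(Q,\Pi)$ has payoff $u(Q)-\Pi$.

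Overage revenue never exceeds $R_{\rm use}=\mathbb E[\pi(1-\beta)\bar d]$. The single plan $(0,0)$ earns exactly this amount, because $\xi\ge0$. Therefore

$$\max\{\mathrm{Rev}(u_K),R_{\rm use}\}\le R_K\le\mathrm{Rev}(u_K)+R_{\rm use}.\tag{2}$$

## 4 Contract Conversion

This section concerns general valuations. Every relation between valuations is required type by type.

### 4.1 Basic Properties

Write $u\preceq v$ if $v-u$ is nonnegative and nondecreasing.

**Lemma 2.**

1. *$\mathrm{Rev}(\alpha\,u(s\,\cdot))=\alpha\,\mathrm{Rev}(u)$ for $\alpha,s>0$.*
2. *If $u\preceq v$, then $\mathrm{Rev}(u)\le\mathrm{Rev}(v)$.*
3. *If $u\preceq\sum_k v_k$ for a finite or convergent sum of valuations, then $\mathrm{Rev}(u)\le4\big(\sum_k\sqrt{\mathrm{Rev}(v_k)}\big)^2$.*

### 4.2 Stability under Distortion of the Cap

**Definition 1.** For a real $L\ge1$, we say that $v$ *$L$-covers* $u$ if $u\le v$ and

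$$u(b)-u(a)\le v(b)-v(a/L)\qquad\text{for all }0\le a<b .$$

This holds whenever $u(Q)\le v(Q)\le u(LQ)$ for all $Q$. Define

$$\Psi(L)=\min_{T\ge1}\frac{\ln L+2T+2}{(1-e^{-T})^3},\qquad \Gamma(L)=\min\{4L-2,\Psi(L)\}.$$

Taking $T=\ln\ln L$ shows that $\Psi(L)\le\ln L+2\ln\ln L+O(1)$ as $L\to\infty$.

**Theorem 1 (Stability).** *If $u$ is concave and $v$ $L$-covers $u$, then $\mathrm{Rev}(u)\le\Psi(L)\,\mathrm{Rev}(v)$. If $v$ is also concave, then $\Psi(L)$ can be replaced by $\Gamma(L)$.*

Lemma 2 and Theorem 1 are proved in Appendix B. The idea is to place the plans of a menu on a clock along which both caps and fees grow at least exponentially. The slope of the fee along this clock is a price that the plan's buyers can afford. We sample the clock at intervals slightly longer than $\ln L$ and charge almost this slope. The sampled caps are too far apart for the distortion to confuse them. Averaging the slope over a random offset then recovers each original fee, divided by about the sampling interval.

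**Corollary 1.** *If $u$ and $v$ are concave and $u\le v\le u(L\,\cdot)$, then each of $\mathrm{Rev}(u)$ and $\mathrm{Rev}(v)$ is at most $\Gamma(L)$ times the other.*

*Proof.* The valuation $v$ $L$-covers $u$. Also $v\le u(L\,\cdot)\le v(L\,\cdot)$, so $u(L\,\cdot)$ $L$-covers $v$. Apply Theorem 1 and Lemma 2(1). ∎

## 5 Impact of Time Flexibility

### 5.1 The Logarithmic Law

**Theorem 2 (Revenue Bounds).** *In every market and for every finite $K$,*

$$\frac{R_0}{1+\Gamma(K+1)}\le R_K\le\big(1+\Gamma(K+1)\big)R_0 .$$

*Proof.* By (1), $u_0\le u_K\le u_0(L\,\cdot)$, and both valuations are concave. Corollary 1 and (2) give

$$R_0\le\Gamma(L)\,\mathrm{Rev}(u_K)+R_{\rm use}\le(1+\Gamma(L))R_K .$$

The other inequality follows in the same way. ∎

We note two related consequences.

- For short windows the loss has a better bound. Letting $h\downarrow0$ in Lemma 1(4) gives $L^{-1}u_0(L\,\cdot)\preceq u_K$, so $R_K\ge R_0/(K+2)$. For the one-month mechanisms of [1] we obtain $R_0/3\le R_1\le7R_0$.
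- The priority rule changes revenue by at most a factor $7$, however long the window. This follows from Corollary 1 and (2), since Lemma 1 gives $\bar y_L\le y_K\le\bar y_L(2\,\cdot)$.

### 5.2 Tightness

Consider valuations $Vg(Q)$, where the number $V\ge0$ and the shape $g$ depend on the type. Shapes are concave, continuous and nondecreasing, with $g(0)=0$. Let $B=\max_p p\Pr(V\ge p)$. Part 2 of the next lemma is the construction of [7].

**Lemma 3.**

1. *If $g'\le\phi$ for every shape, then $\mathrm{Rev}(Vg)\le B\int_0^\infty\phi$.*
2. *Let $g_1,\dots,g_n$ be shapes and $b_0<\dots<b_n$ be caps with $\delta_j=g_j(b_j)-g_j(b_{j-1})>0$. For every $\varepsilon>0$, some distribution of $(V,g)$ on these shapes has $B\le1+\varepsilon$ and $\mathrm{Rev}(Vg)\ge\sum_j\delta_j$.*

**Theorem 3 (Tightness).** *For every large $K$, there is a market in which*

$$R_0/R_K\ge\ln K-4\ln\ln K-O(1),$$

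*and another in which $R_K/R_0$ satisfies the same bound. In both, $\beta=1$ and every demand takes at most two values.*

The proofs are in Appendix C. In the first market users have equal means and different peaks. In the second they have equal peaks and different means. Theorems 2 and 3 answer Question 1 and show that the leading term of $\Psi$ cannot be improved.

Lemma 3 also explains why we compare caps and not values. The shapes $g_j(Q)=\min\{Q,1\}+\varepsilon\min\{2^{-j}Q,1\}$ are all within a factor $1+\varepsilon$ of $\min\{Q,1\}$. Yet with $b_j=2^j$ they support revenue $n\varepsilon/2$, while the common shape yields at most $B$. So closeness of values alone gives no bound on the revenue ratio.

### 5.3 Choice of the Rollover Window

**Theorem 4 (Endpoint Windows).** *In every market, for all $0\le K_1\le K\le K_2\le\infty$,*

$$R_K\le10^4\max\{R_{K_1},R_{K_2}\}.$$

The proof is in Appendix D. A user can exceed a pooled cap because of one large demand or because of many small ones. The shorter window detects the first cause, and the longer window detects the second. Independence across months turns this into a bound on marginal valuations.

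In particular, the better of no rollover and unlimited rollover is within a constant factor of every window. We have not optimized the constant, and the point of the theorem is that it does not grow with the windows. By Theorem 3, neither endpoint can be omitted.

## 6 Impact of MNO's Costs

As in the numerical study of [1], suppose that a subscriber causes a capacity cost $zQ$ and an operational cost $c(\bar d-\beta A)$. Let $W_K$ be the supremum of expected profit.

**Theorem 5 (Capacity Cost).** *If $c=0$ and $w\ge2z$ for every type, then for every finite $K\ge 1$,*

$$W_K\ge\frac{W_0}{1+1100\,\Gamma(K+1)}.$$

The order $\ln K$ is tight, by Theorem 3 with $z=0$. The next result shows which conclusions fail for profit.

**Proposition 1.**

1. *For every $n$, there is a market with $c=0$, $z=1$ and $w\ge2$ in which $W_0=0$, $W_\infty\le2$ and $W_1\ge n/4$.*
2. *There is a two-type market with $z=0$ and $c=1$ in which $W_0>0$, but $W_1=0$ under newest first.*

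The proofs are in Appendix E. By part 1, capacity cost can make a one-month window arbitrarily better than both extremes, which Theorem 4 rules out for revenue. By part 2, the profit gain found in [1] can reverse completely when demand is private. Rollover can make every plan attractive to a user who is too costly to serve.

## 7 Conclusion and Future Works

With private demand distributions, rollover changes which users a menu of caps can tell apart. The resulting change in revenue is at most a factor $(1+o(1))\ln K$ in either direction, and both directions are tight. Intermediate windows add at most a constant factor of revenue, although they can add much more profit when capacity is costly.

Two questions remain.

- The exact worst-case ratios for short windows are open, and so is the best constant in Theorem 4.
- We have compared only the MNO's revenue and profit. It remains to determine when users gain from rollover after the menu is re-optimized.

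## Appendix A

**Proof of Lemma 1.** The bound $y_K\le y_\infty$ holds because usage exceeds neither total demand nor total grants.

*Parts 1 and 2, newest first.* Fix a month $t$ and put $S_j=\sum_{i=t}^{t+j-1}(Q-d_i)$, with $S_0=0$. Until grant $t$ is exhausted or expires, $S_j$ is the total remainder of grants $t,\dots,t+j-1$. Among these grants, grant $t$ is drawn last. Hence the part of it that expires is

$$\Big(\min_{1\le j\le L}S_j\Big)^+=\min_{1\le j\le L}S_j-\min_{0\le j\le L}S_j .$$

Kac's identity [9] states that a random walk with i.i.d. integrable steps satisfies

$$\mathbb E\min_{0\le j\le n}S_j=-\sum_{j=1}^n\frac{\mathbb E S_j^-}{j},\qquad S^-=\max\{-S,0\}.$$

Apply it to the second minimum above, and to the first after removing the first step. The expected expiry is $\mathbb ES_1+\mathbb ES_L^-/L=\mathbb ES_L^+/L$. Thus $y_K(Q)=Q-\mathbb E(Q-M_L)^+=\bar y_L(Q)$, which is concave and nondecreasing.

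*Parts 1 and 2, oldest first.* When each unit of supply is usable during an interval of months, serving each month from the units that expire first maximizes the total served [10]. This extends from integer to real quantities by scaling and continuity.

So usage over $n$ months is the value of a linear program whose right-hand side is linear in $Q$ and the demands. It is concave and nondecreasing in $Q$, and it is at least the usage under newest first. Its expectation is superadditive in $n$. The long-run average therefore exists and has the same properties.

*Part 3.* Any $n$ consecutive months can draw on at most $n+K$ grants. Their usage is at most $\min\{nM_n,(n+K)Q\}$.

*Part 4.* Let $M_n^a$ be the average of $n$ independent copies of $(d-a)^+$. We claim that for $x\ge0$,

$$y_K(a/L+x)-y_K(a/L)\ge\mathbb E\min\{M_L^a,x\}.\tag{3}$$

Under newest first, the left side is $\mathbb E\min\{(M_L-a/L)^+,x\}$. Then (3) follows from $(\sum_i d_i-a)^+\ge\sum_i(d_i-a)^+$.

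Under oldest first, the cap $a/L$ serves at most $a$ in any month, so it leaves a residual demand of at least $(d_t-a)^+$. Serve the demands $(d_t-a)^+$ newest first from a separate cap $x$. The combined schedule is feasible for the cap $a/L+x$, so (3) follows from the optimality of oldest first.

Now put $X_i=\min\{(d_i-a)^+,h\}$, so that $\mathbb EX_i=Y$. For $x=h$, Jensen's inequality bounds the right side of (3) below by $Y$. For $x=h/2$, since $L\ge2$, it bounds that side below by

$$\tfrac12\mathbb E\min\{X_1+X_2,h\}\ge\tfrac12\mathbb E\Big[X_1+X_2-\frac{X_1X_2}h\Big]=Y-\frac{Y^2}{2h}.\qquad∎$$

## Appendix B

Call a menu $(b_i,p_i)_{i=1}^n$ *sorted* if $0\le b_1<\dots<b_n$ and $0<p_1<\dots<p_n$.

Sorted menus suffice for $\mathrm{Rev}$. First delete the plans that have no buyer or a nonpositive fee. If two remaining plans have $b\le b'$ and $p\ge p'$, then $p=p'$, because the first has a buyer. Its buyers can then be moved to the second. No payment decreases in these steps.

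Option $0$ means not subscribing. We put $p_0=0$, $u[0]=0$ and $u[i]=u(b_i)$. We repeatedly use the following observation. If a user weakly prefers option $i$ to all earlier options, then he has a best option with fee at least $p_i$.

**Proof of Lemma 2.** Part 1 follows by rescaling caps and fees. For part 2, a buyer of $i$ under $u$ weakly prefers $i$ to all earlier options under $v$.

For part 3, discard every $v_k$ with $\mathrm{Rev}(v_k)=0$, since it vanishes almost surely. Take $\alpha_k>0$ with $\sum_k\alpha_k=1/2$. Consider a buyer of $i$ under $u$. Let $i_k$ be his choice under $v_k$ when all fees are multiplied by $\alpha_k$, and let $j=\max_k i_k$. If $j<i$, then

$$p_i-p_j\le u[i]-u[j]\le\sum_k\big(v_k[i]-v_k[i_k]\big)\le\sum_k\alpha_kp_i=p_i/2 .$$

So in all cases $p_i\le2p_j\le2\sum_kp_{i_k}$. Taking expectations gives $\mathrm{Rev}(u)\le2\sum_k\mathrm{Rev}(v_k)/\alpha_k$. If $\sum_k\sqrt{\mathrm{Rev}(v_k)}$ is finite, choose $\alpha_k$ proportional to its terms. Otherwise there is nothing to prove. ∎

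**Proof of Theorem 1.** Fix a sorted menu and $T\ge1$.

*Step 1: The clock.* Put $\gamma_{0i}=1$ and $\gamma_{ji}=1-b_j/b_i$ for $1\le j<i$. Define

$$\omega_i=\max_{0\le j<i}\frac{p_i-p_j}{\gamma_{ji}},\qquad \lambda_i=\min_{k\ge i}\omega_k .$$

Then $\lambda_i$ is nondecreasing and $p_i\le\lambda_i\le\omega_i$. Set $\tau_0=0$ and

$$\tau_i=\tau_{i-1}+\frac{p_i-p_{i-1}}{\lambda_i}.$$

Call $r\ge1$ a *record* if $\lambda_r=\omega_r$. The index $n$ is a record. If $r$ is the first record after an index $j$, then $\lambda_{j+1}=\dots=\lambda_r=\omega_r$. Hence $\tau_r-\tau_j=(p_r-p_j)/\omega_r\le\gamma_{jr}$. This has two consequences.

- **(a)** Consecutive members of the set consisting of $0$ and the records are at most $1$ apart on the clock.
- **(b)** If $r$ is a record and $1\le j\le r$, then $b_j\le e^{-(\tau_r-\tau_j)}b_r$.

For (b), use $1-x\le e^{-x}$ and multiply along successive records.

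Let $\lambda(t)=\lambda_i$ on $(\tau_{i-1},\tau_i]$. Let $P(t)=\int_0^t\lambda$ for $0\le t\le\tau_n$, and $P(t)=0$ for $t<0$. Then $P(\tau_i)=p_i$ and $\lambda(t)\ge P(t)$, which gives a third fact.

- **(c)** The function $e^{-t}P(t)$ is nondecreasing.

*Step 2: The new menu.* Put $S=\ln L+2T+2$ and $\rho=(1-e^{-T})^2$. Draw $U$ uniformly from $(0,S]$. The *sample points* are those of $U,U+S,U+2S,\dots$ that are at most $\tau_n$. For each sample point $t$, offer

$$\text{the cap } b_{j(t)}\text{ at the fee }\rho\lambda(t),\qquad j(t)=\max\{j:\tau_j\le t+T\}.$$

Here $j(t)\ge1$, because $\tau_1\le1\le T$. Caps and fees are nondecreasing in $t$.

*Step 3: A user's choice.* Consider a buyer of plan $i$ under $u$, and suppose that a sample point $t$ lies in $(\tau_i-T,\tau_i]$. The offer at $t$ has cap at least $b_i$ and fee at most $\rho\omega_i$. We show that under $v$ he weakly prefers it to not subscribing and to all earlier offers.

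Concavity and $u(0)\ge0$ give $p_i-p_j\le u[i]-u[j]\le\gamma_{ji}u(b_i)$ for every $j<i$. Thus $v(b_i)\ge u(b_i)\ge\omega_i$, and the offer has nonnegative payoff.

If there are earlier offers, their caps are at most $b_j$, where now $j=j(t-S)$. We have $\tau_j\le\tau_i-\ln L-T-2$. Let $k$ be the first record with $\tau_k\ge\tau_j+\ln L$. By (b), $b_j\le b_k/L$. By (a), $\tau_k\le\tau_i-T-1$.

Let $r$ be the last record that is at most $i$. By (a), $\tau_r\ge\tau_i-1\ge\tau_k+T$. So (b) and (c) give

$$b_k\le e^{-T}b_i,\qquad p_k\le e^{-T}p_i .$$

Let $m$ attain the maximum that defines $\omega_i$. There are two cases.

- If $m\ge k$, concavity gives
$$u(b_i)-u(b_k)\ge\frac{\gamma_{ki}}{\gamma_{mi}}\big(u(b_i)-u(b_m)\big)\ge\gamma_{ki}\,\omega_i\ge\rho\omega_i .$$
- If $m<k$, then $\gamma_{mi}\ge1-e^{-T}$, so $p_i\ge(1-e^{-T})\omega_i$. Hence
$$u(b_i)-u(b_k)\ge p_i-p_k\ge(1-e^{-T})p_i\ge\rho\omega_i .$$

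In both cases, Definition 1 yields

$$v(b_i)-v(b_j)\ge v(b_i)-v(b_k/L)\ge\rho\omega_i .$$

So the user would weakly prefer the offer at $t$ even if the earlier offers were free. He therefore has a best option with fee at least $\rho\lambda(t)$.

*Step 4: Averaging.* Sample points have intensity $1/S$ on $(0,\tau_n]$, and at most one lies in $(\tau_i-T,\tau_i]$. By (c), the user's expected payment is at least

$$\frac\rho S\big(P(\tau_i)-P(\tau_i-T)\big)\ge\frac{(1-e^{-T})^3}{S}\,p_i .$$

Average over types, fix the best value of $U$, and optimize $T$. This proves the bound $\Psi(L)$.

Finally, if $v$ is concave, then for $q>0$,

$$u'(q)\le\frac2q\Big(u(q)-u\big(\tfrac q2\big)\Big)\le\frac2q\Big(v(q)-v\big(\tfrac q{2L}\big)\Big)\le\Big(2-\frac1L\Big)v'\big(\tfrac q{2L}\big).$$

Thus $u\preceq(4L-2)\,v(\cdot/(2L))$, and Lemma 2 gives the bound $4L-2$. ∎

## Appendix C

**Proof of Lemma 3.** For part 1, let $G(Q)=\int_0^Q\phi$, and assume $0<G(\infty)<\infty$. Then $Vg\preceq VG$. A menu for $VG$ amounts to selling one item of value $VG(\infty)$ with probabilities $G(Q)/G(\infty)$. For one item and one buyer, no menu of lotteries earns more than the best posted price [11]. That price earns $BG(\infty)$.

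For part 2, give type $j$ the shape $g_j$, the value $V=H^j$ and the probability $H^{-j}$. The remaining users have $V=0$. Then $B\le H/(H-1)$. For large $H$, the fees $p_j=\delta_jH^j$ are increasing. Type $j$ weakly prefers $(b_j,p_j)$ to all earlier options, so he contributes at least $\delta_j$. ∎

**Proof of Theorem 3.** With $\beta=1$, the valuation is $Vg$, where $V=\theta\bar d$ and $g=y/\bar d$ for the usage function $y$ in force. The number $B$ does not depend on the window. Put

$$\sigma=(\ln L)^{-2},\quad D=L\sigma^2,\quad n=\lceil(\ln L)^2\rceil,\quad b_j=D^{j/n},\quad\eta=1-D^{-1/n}.$$

For large $L$ we have $\eta>\sigma$, $n\sigma\le2$ and $n\eta\ge\ln D-\frac12$. Also $\ln D=\ln L-4\ln\ln L$. We use Lemma 3(2) with $\varepsilon=\sigma$.

*Loss.* Type $j$ demands $b_j$ with probability $1/b_j$, and zero otherwise. Without rollover his shape is $\min\{Q/b_j,1\}$, so $\delta_j=\eta$. Lemma 3(2) gives a market with $R_0\ge n\eta$.

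Every type has mean $1$ and $\mathrm{Var}(M_L)\le D/L=\sigma^2$. For $q>1$, put $x=(q+1)/2$. Lemma 1 and the inequality $(s-a)^+\le s^2/(4a)$ for $a>0$ give

$$y_K'(q)\le\frac{1-\bar y_L(x)}{q-x}=\frac{\mathbb E(M_L-x)^+}{q-x}\le\frac{\sigma^2}{(q-1)^2}.$$

Also $y_K'\le1$ everywhere. Lemma 3(1) now gives $R_K\le(1+\sigma)(1+2\sigma)$. Hence $R_0/R_K\ge\ln D-O(1)$.

*Gain.* Type $j$ demands $D$ with probability $b_j/D$, and zero otherwise. His mean is $b_j$, and $M_L/b_j$ has variance at most $\sigma^2$. By Lemma 1, his shape under rollover satisfies $g_j(b_j)\ge1-\sigma$ and $g_j(b_{j-1})\le1-\eta$. Lemma 3(2) gives a market with $R_K\ge n(\eta-\sigma)$.

Without rollover every shape is $\min\{Q/D,1\}$, so $R_0\le1+\sigma$. Hence $R_K/R_0\ge\ln D-O(1)$. ∎

## Appendix D

**Proof of Theorem 4.** We may assume that $K$ is finite. Put $\ell=K_1+1$, $n=\lfloor L/\ell\rfloor$ and $N=n\ell$, so that $L/2<N\le L$. Write $\bar u_m=\xi+w\bar y_m$. Lemma 1 gives

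$$\bar u_N\le u_K\le\bar u_N(3\,\cdot),\qquad \bar u_\ell\le u_{K_1}\le\bar u_\ell(2\,\cdot),\qquad \bar y_N\le y_{K_2}.$$

By Corollary 1,

$$\mathrm{Rev}(u_K)\le10\,\mathrm{Rev}(\bar u_N),\qquad \mathrm{Rev}(\bar u_\ell)\le6\,\mathrm{Rev}(u_{K_1}).\tag{4}$$

Fix a type and $q>0$. The variable $M_N$ is the average of $n$ independent copies $X_i$ of $M_\ell$. Put $Z_i=\min\{1,X_i/(nq)\}$ and $\mu=n\,\mathbb EZ_1$. If $M_N>q$, then $\sum_iZ_i\ge1$. Markov's inequality for $(\sum_iZ_i)^2$, together with the trivial bound $1$, gives

$$\bar y_N'(q)=\Pr(M_N>q)\le n\,\mathbb EZ_1^2+\min\{1,\mu\}^2.\tag{5}$$

Independence also gives

$$\frac{\bar y_N(q)}q=\mathbb E\min\Big\{1,\sum_iZ_i\Big\}\ge1-\mathbb E\prod_i(1-Z_i)\ge1-e^{-\mu}\ge\frac{\min\{1,\mu\}}{1.6}.$$

The function $y_{K_2}$ is bounded and concave, vanishes at $0$, and has slope in $[0,1]$. So there is a random variable $X^*\ge0$ with $\Pr(X^*>q)=y_{K_2}'(q)$, and then $y_{K_2}(q)=\mathbb E\min\{X^*,q\}$. By $\bar y_N\le y_{K_2}$ and Jensen's inequality,

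$$\min\{1,\mu\}^2\le2.56\;\mathbb E\big[\min\{1,X^*/q\}^2\big].\tag{6}$$

For every $x\ge0$, summing a geometric series shows that

$$\min\{1,x\}^2\le\sum_{j\ge1}15\cdot16^{-j}\,\mathbf 1\{x>4^{-j}\}.$$

Applying this in (5) and (6) gives

$$\bar y_N'(q)\le\sum_{j\ge1}15\cdot16^{-j}\Big[n\,\bar y_\ell'(4^{-j}nq)+2.56\,y_{K_2}'(4^{-j}q)\Big].$$

Since $\xi\ge0$ and the coefficients below sum to more than $1$, it follows that

$$\bar u_N\preceq\sum_{j\ge1}15\cdot4^{-j}\Big[\bar u_\ell(4^{-j}n\,\cdot)+2.56\,u_{K_2}(4^{-j}\,\cdot)\Big].$$

The rescalings do not depend on the type, and $\sum_j\sqrt{15\cdot4^{-j}}=\sqrt{15}$. Lemma 2 therefore yields

$$\mathrm{Rev}(\bar u_N)\le60\Big(\sqrt{\mathrm{Rev}(\bar u_\ell)}+1.6\sqrt{\mathrm{Rev}(u_{K_2})}\Big)^2 .$$

Combine this with (4) and (2). The resulting constant is $1+600(\sqrt6+1.6)^2<10^4$. ∎

## Appendix E

**Proof of Theorem 5.** Define the concave valuations

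$$\hat u(Q)=\max_{q\le Q}\{u_0(q)-0.81zq\},\qquad \hat v(Q)=\max_{q\le Q}\{u_K(q)-zq\}.$$

*Step 1: $W_0\le R_{\rm use}+100\,\mathrm{Rev}(\hat u)$.* Take a feasible contract without rollover. Keep only the plans with $\Pi>zQ$, and sort them. The original profit is at most $R_{\rm use}$ plus the expected fee paid by the buyers of these plans.

For a buyer of plan $i$ and any $j<i$,

$$\hat u[i]-\hat u[j]\ge u_0[i]-0.81zb_i-u_0[j]\ge0.19p_i-p_j .$$

Offer the same caps to $\hat u$ at one tenth of the fees. If this buyer chooses $j<i$, then $0.1(p_i-p_j)\ge0.19p_i-p_j$, so $p_j\ge0.1p_i$. In all cases he pays at least $p_i/100$.

*Step 2: $11\hat v$ $L$-covers $\hat u$.* Let $a<b$ with $\hat u(b)>\hat u(a)$. The maximum that defines $\hat u(b)$ is attained at some $a+h\in(a,b]$. With $Y=y_0(a+h)-y_0(a)$, we have

$$0<\hat u(b)-\hat u(a)\le wY-0.81zh .$$

By concavity, $\hat v(b)-\hat v(a/L)=\int_{a/L}^b(wy_K'-z)^+$. We bound this integral by Lemma 1(4).

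- If $Y\ge0.55h$, it is at least $wY-zh$. This is at least $wY/11$, because $w\ge2z$.
- If $Y<0.55h$, it is at least $0.725\,wY-zh/2$. This is at least $(0.725-1/1.62)\,wY\ge wY/11$, because $0.81zh<wY$.

This proves the increment condition. Taking $a=0$ and using $\hat u(0)=\hat v(0)=\xi$ gives $\hat u\le11\hat v$.

*Step 3: $W_K\ge\max\{R_{\rm use},\mathrm{Rev}(\hat v)\}$.* The plan $(0,0)$ earns $R_{\rm use}$ at no cost.

Next take a sorted menu for $\hat v$. If a type buys $(b_i,p_i)$, let $q\le b_i$ attain his maximum in $\hat v(b_i)$, and assign him the plan $(q,\,zq+p_i)$. His payoff is unchanged. Any other type gets no more from this plan than he got from $(b_i,p_i)$ under $\hat v$. So the new contract is feasible, and it earns at least $p_i$ from this type.

Theorem 1 and the three steps give $W_0\le(1+1100\,\Gamma(L))W_K$. ∎

**Proof of Proposition 1.** All users have $\beta=1$.

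*Part 1.* For $1\le j\le n$, type $j$ has probability $2^{-j}$ and $\theta=2^j$. He demands $2^j$ with probability $2^{-j}$, and zero otherwise. The remaining users have $\theta=2$ and no demand.

Without rollover, $u_0(Q)\le Q=zQ$, so $W_0=0$. With unlimited rollover, type $j$ has valuation $2^j\min\{Q,1\}$, so Lemma 3(1) gives $W_\infty\le2$.

Now let $K=1$ and $Q\le2^{j-1}$. An active month empties the account of type $j$, so a grant is used exactly when one of its two months is active. Hence $u_1(Q)=(2-2^{-j})Q$, whose slope is at least $3/2$.

Offer the caps $1,2,\dots,2^{n-1}$ at $3/2$ per unit of cap. Type $j$ has a best option with cap at least $2^{j-1}$, which earns a margin of at least $2^{j-2}$. Thus $W_1\ge n/4$.

*Part 2.* There are two equally likely types.

- Type I has $\theta=25/24$ and demands $0$ or $3$ with equal probabilities.
- Type II has $\theta=1$ and demands $1$ or $5$ with probabilities $3/4$ and $1/4$.

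Without rollover, the cap $3$ gives both types usage $3/2$. At the fee $25/16$ only type I subscribes, so $W_0\ge1/32$.

With one month of newest-first rollover, Lemma 1(2) gives

$$y^{\rm I}(Q)=\tfrac12\min\{Q,\tfrac32\}+\tfrac14\min\{Q,3\},$$

$$y^{\rm II}(Q)=\tfrac9{16}\min\{Q,1\}+\tfrac6{16}\min\{Q,3\}+\tfrac1{16}\min\{Q,5\}.$$

At the two kinks of $y^{\rm I}$, the ratio $y^{\rm II}/y^{\rm I}$ equals $13/12$ and $5/4$. Since $y^{\rm II}$ is concave and nondecreasing, $y^{\rm II}\ge\frac{13}{12}y^{\rm I}$ everywhere.

Type II has $\theta=c$, so the MNO's profit from him is the negative of his payoff. Total profit is therefore nonpositive if type I does not subscribe.

If type I takes $(Q,\Pi)$, then $\Pi\le\frac{25}{24}y^{\rm I}(Q)$, so the MNO earns at most $y^{\rm I}(Q)/24$ from him. The same plan guarantees type II a payoff of at least $y^{\rm I}(Q)/24$. Total profit is again nonpositive, and $W_1=0$. ∎
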